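\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbf R}
\newcommand{\E}{\mathbf E}
\newcommand{\G}{\mathbb G}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\Nn}{\mathcal N}
\newcommand{\di}{\mathrm d}

\title{The Exact Privacy of the Last Iterate of DP-SGD\\ for Wide Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differentially private stochastic gradient descent (DP-SGD) is analysed as if all its iterates were published, although usually only the last one is. How private the last iterate of a neural network really is has remained open. We determine it in the infinite-width, feature-learning limit, for a fixed number $K$ of steps and batches proportional to the square root of the width. The result covers two-layer ReLU networks and deep residual networks with smooth activations, with per-example clipping and any step size. Detecting a record from the final weights is asymptotically a Gaussian testing problem, described by one explicit $K\times K$ matrix, and an optimal attack uses $K$ averages over the neurons. For smooth clipping, we deduce that hiding the iterates strictly amplifies privacy, uniformly over datasets. For a ReLU network and an out-of-distribution record, we compute the matrix in closed form. A record in the last batch then has Gaussian privacy parameter of order $K^{-1/4}$, where composition gives $1$ and the linear-loss heuristic gives $K^{-1/2}$.
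\end{abstract}

\tableofcontents

\section{Introduction}

DP-SGD \cite{ACG} is the standard way to train a neural network on sensitive data. It clips the gradient of each record and adds Gaussian noise. Its guarantee is computed by composition, so it protects against an adversary who sees every noisy gradient. In most applications only the final weights are released. Attacks that see all the updates reach the composition bound, while attacks on the final model often stay far below it \cite{JUO,NST}. Either these attacks are weak, or more noise is added than is needed.

Jagielski, Ullman and Oprea \cite[Section 5]{JUO} asked whether this gap can be closed, and whether the analysis can account for the clipping norm and the random initialization. Two extreme cases are now understood. For convex losses, hiding the iterates amplifies privacy \cite{FMTT,CYS,AT,BSA}. For a non-convex loss designed by the adversary, it may bring nothing \cite{Ann}. Neither case tells us what happens when the loss is that of an actual network. In the absence of a theory, \cite{NSB} proposed to estimate the privacy of the last iterate by treating the loss as linear.

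The obstacle is that the law of the final weights has no usable formula. Central limit theorems (CLT) for wide networks describe averages over the neurons, and therefore the power of some attacks. Privacy is a statement about \emph{all} measurable functions of the weights, which convergence in distribution does not control. We show that for DP-SGD nothing else is needed: asymptotically, the Gaussian fluctuations of the neurons carry all the information that the weights contain about a record. Our contributions are the following.
\begin{itemize}
\item We compute the limit of the whole privacy curve, and of every R\'enyi divergence, as the width tends to infinity (Theorem~\ref{th.main}). The limit depends on the data, the clipping norm and the initialization through a matrix $\Gamma$. We give an attack that attains it, so no gap remains between attacks and analysis.
\item With smooth clipping, the convergence is uniform over datasets. The last iterate of a nonlinear network is then asymptotically as private as composition would certify for a strictly larger noise multiplier (Theorem~\ref{th.amp}).
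\item We obtain $\Gamma$ in closed form for a ReLU network (Theorem~\ref{th.relu}). For full batches, composition overstates the squared privacy parameter only by a factor that tends to $2/(1+\log 2)$. For a record in the last batch, composition and the linear heuristic are both wrong by a power of $K$, in opposite directions.
\end{itemize}
All results are limits in the width, with the number of steps and the dimension of a neuron held fixed. We give no rate of convergence.

Section~\ref{sec.setting} introduces the networks, the algorithm and its mean-field limit. Section~\ref{sec.main} states the general results and Section~\ref{sec.relu} treats the ReLU example. The proofs are in the appendix.

\paragraph{Related works.}
Bok, Su and Altschuler \cite{BSA} found the exact worst-case privacy of noisy gradient descent over strongly convex losses. Upper bounds for non-convex losses are given in \cite{KR,CL} under curvature, regularity or bounded-domain conditions. They are worst-case bounds over classes of losses and do not identify the privacy of a given network. Lower bounds come from constructed losses \cite{Ann} and from adversaries who craft gradients \cite{CBP}. The authors of the linear heuristic already showed that it can fail on artificial examples \cite{NSB}. The effect of initialization is studied for one step in \cite{WSY}, and through bounds along the whole trajectory in \cite{YZL}. Optimal membership tests are derived in \cite{SDS} under the assumption that the weights follow a Gibbs law. Tests that see a sequence of models are studied in \cite{MBK}. To our knowledge, no exact last-iterate privacy curve was known for a network that learns features.

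The mean-field limit of neural networks goes back to \cite{MMN,CB}, among others, and CLT are proved in \cite{SS,DHG}. As in \cite{DHG}, we follow the joint empirical measure of the weights and of the Gaussian variables attached to each neuron. Obtaining fluctuations from the likelihood ratio with respect to independent particles is the method of Sznitman \cite{Szn} and of Shiga and Tanaka \cite{ST}. Local asymptotic normality is known for mean-field systems whose trajectories are fully observed \cite{DH}, and its preservation under loss of information is studied in \cite{LY}. Our treatment of tests follows Le Cam's representation argument \cite[Chapter 15]{vdV}. What has to be handled here is that the particles interact through the very part of the trajectory that is hidden.

\section{Setting and mean-field limit}\label{sec.setting}

\subsection{Networks and clipped gradients}

A network has $N$ units $\theta^1,\dots,\theta^N\in\R^d$, with empirical measure $\mu^N$. The trained coordinates form a subspace $E\subset\R^d$, and the others are frozen. Records $z$ lie in a compact metric space $\mathsf Z$.

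We consider networks whose forward and backward passes consist of finitely many averages over the units. For a law $\mu$ on $\R^d$, define $m=m(\mu,z)\in\R^J$ by
\begin{equation}\label{eq.m}
m_j=\int S_j(\theta,m_1,\dots,m_{j-1},z)\,\mu(\di\theta),\qquad j=1,\dots,J.
\end{equation}
We assume that $N$ times the gradient in $\theta^i$ of the loss on $z$ has the form $\gamma(\theta^i,m(\mu^N,z),z)\in E$. The function $\gamma$ does not depend on $m_J$, and $S_J=|\gamma|^2$. The full rescaled gradient thus has squared norm $Nm_J$.

\paragraph{Two-layer networks.} Let $z=(x,y)$, $\theta=(a,w)$ and $f(x)=\frac1N\sum_ia^is(w^i\cdot x)$, with loss $\ell(f(x),y)$. Then $J=2$, $m_1=f(x)$ and $\gamma=\ell'(m_1,y)\nabla_\theta[a\,s(w\cdot x)]$.

\paragraph{Deep residual networks.} Let $x_0=x$ and $x_l=x_{l-1}+\frac1N\sum_ia^i_l\,s(w_l^i\cdot x_{l-1})$ for $l\le L$, with loss $\ell(x_L,y)$. The unit $\theta^i$ is $(a_l^i,w_l^i)_{l\le L}$. The vector $m$ lists the coordinates of $x_1,\dots,x_L$, then those of the backpropagated vectors, then $m_J$.

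\paragraph{Clipping.} Clipping the full gradient to norm $R\sqrt N$ replaces $\gamma$ by
$$g(\theta,m,z)=\chi(m_J)\,\gamma(\theta,m,z).$$
Here $\chi(u)=\min(1,R/\sqrt u)$ (\emph{hard clipping}) or $\chi(u)=R/\sqrt{R^2+u}$ (\emph{smooth clipping}). For hard clipping we set $\chi'(R^2)=0$.

\subsection{DP-SGD and its privacy}

\paragraph{The algorithm.} Let $z_*^N$ be the record to protect and let $B_0,\dots,B_{K-1}$ be the batches of other records. Set $t_k=1$ if $z_*^N$ is used at step $k$, and $t_k=0$ otherwise. The initial units $\theta_0^i$ are i.i.d.\ with law $\mu_0$. Write $g_k^i(z)=g(\theta_k^i,m(\mu_k^N,z),z)$. With noise multiplier $\sigma>0$ and nominal batch size $b$, the algorithm is
\begin{equation}\label{eq.algo}
v_k^i=\frac1b\Big(\sum_{z\in B_k}g_k^i(z)+t_k\,g_k^i(z_*^N)+\sigma R\sqrt N\,\zeta_k^i\Big),
\qquad \theta_{k+1}^i=\Psi_{k+1}(\theta_0^i,v_0^i,\dots,v_k^i).
\end{equation}
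The $\zeta_k^i$ are independent standard Gaussian vectors of $E$. Plain DP-SGD is $\theta_{k+1}=\theta_k-\eta v_k$. Weight decay, momentum and Adam are other choices of $\Psi$.

We take $b=\beta\sqrt N$ with $\beta>0$ fixed. This is the regime in which the noise and the batch gradient have comparable norms. We set
$$\tau=\sigma R/\beta,\qquad \pi_k^N=\frac1b\sum_{z\in B_k}\delta_z.$$
The recursion makes sense for all $t\in\R^K$ and all finite measures $\pi_k^N$, and we allow this.

\paragraph{The release.} The \emph{transcript} of unit $i$ is $\omega^i=(\theta_0^i,v_0^i,\dots,v_{K-1}^i)\in\Omega=\R^d\times E^K$. We view $\theta_k$ as a function on $\Omega$, and write $\F_k$ for the $\sigma$-algebra generated by $\theta_0,v_0,\dots,v_{k-1}$. The algorithm releases $(O(\omega^i))_{i\le N}$ for a fixed Borel map $O$. The last iterate is $O=\theta_K$, or $O=(\theta_0,\theta_K)$ if the initialization is public. Checkpoints, averaged weights and quantized weights are also of this form.

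\paragraph{Privacy curves.} Let $P_t^N$ be the law of the release. For a finitely supported law $p$ on $\R^K$, let $P_p^N=\sum_tp(t)P_t^N$. Poisson sampling at rate $q$ is $p=\mathrm{Bernoulli}(q)^{\otimes K}$, and a fixed batch order is a Dirac mass. For $u>0$, define
$$\mathsf H_u(P\|P')=\sup_{0\le T\le1}\big(\E_PT-u\,\E_{P'}T\big),\qquad
\delta^N(\varepsilon)=\max\big\{\mathsf H_{e^\varepsilon}(P_p^N\|P_0^N),\,\mathsf H_{e^\varepsilon}(P_0^N\|P_p^N)\big\}.$$
Then $(\varepsilon,\delta)$-differential privacy means that $\delta^N(\varepsilon)\le\delta$ for all data. The adversary knows the batches of the other records, but not $t$. If those batches are also random and secret, and independent of $t$, the worst case of $\delta^N$ remains a valid guarantee because $\mathsf H_u$ is jointly convex.

For a positive semidefinite $K\times K$ matrix $\Gamma$, set
$$\Nn_p^\Gamma=\sum_tp(t)\,\Nn(\Gamma t,\Gamma),$$
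and define $\delta_\Gamma(\varepsilon)$ from the pair $(\Nn_p^\Gamma,\Nn_0^\Gamma)$ in the same way. If $p$ is the Dirac mass at $t$, this is the curve of Gaussian differential privacy \cite{DRS} with parameter $\sqrt{t^{\mathsf T}\Gamma t}$. Composition and the linear heuristic of \cite{NSB} correspond to
$$\Gamma_{\rm comp}=\frac1{\sigma^2}I,\qquad \Gamma_{\rm lin}=\frac1{K\sigma^2}\mathbf 1\mathbf 1^{\mathsf T}.$$

\subsection{Mean-field limit and assumptions}

Let $\pi=(\pi_0,\dots,\pi_{K-1})$ be finite measures on $\mathsf Z$. The \emph{mean-field law} $\nu$ on $\Omega$ is defined recursively by $\theta_0\sim\mu_0$ and
\begin{equation}\label{eq.mf}
v_k=\bar g_k(\theta_k)+\tau\xi_k,\qquad \bar g_k(\theta)=\int g(\theta,M_k(z),z)\,\pi_k(\di z),\qquad M_k(z)=m(\mathrm{Law}(\theta_k),z).
\end{equation}
Here $\xi_k$ is a standard Gaussian vector of $E$, independent of $\F_k$. By \eqref{eq.mf} it is a function on $\Omega$. The law $\nu$ is equivalent to $\mu_0\otimes\mathrm{Leb}$.

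We denote the following assumptions by \textbf A.
\begin{enumerate}
\item[\textbf{A1}.] The law $\mu_0$ has all moments, and the $\Psi_k$ are Borel with polynomial growth. The functions $S$ and $\gamma$ are Borel and $\mathcal C^2$ in $m$. They and their first two derivatives in $m$ are bounded by a polynomial in $(\theta,m)$, uniformly in $z$.
\item[\textbf{A2}.] There is a Borel set $\mathsf C\subset\R^d\times\mathsf Z$ with two properties. If $(\theta,z)\in\mathsf C$, then for every $m$ the functions $S,\gamma,\partial_mS,\partial_m\gamma$, evaluated at $(\theta,m,\cdot)$, are continuous at $z$. For every $z$ and $k<K$, we have $(\theta_k,z)\in\mathsf C$ almost everywhere for $\mu_0\otimes\mathrm{Leb}$.
\item[\textbf{A3}.] As $N\to\infty$, $\pi_k^N\to\pi_k$ weakly for each $k$, and $z_*^N\to z_*$.
\item[\textbf{A4}.] If the clipping is hard, then $\pi_k\{z:M_{k,J}(z)=R^2\}=0$ for each $k$.
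\end{enumerate}
In both examples, the conditions on $S$ and $\gamma$ hold with $\mathsf C=\R^d\times\mathsf Z$ for the tanh or GELU activation and the square or cross-entropy loss. They also hold for two-layer ReLU networks with $\mathsf C=\{w\cdot x\ne0\}$, provided that inputs are nonzero, $w_0$ has a density, and $w_k$ is a nonzero multiple of $w_0$ plus a function of the noisy gradients. Assumption \textbf{A4} only excludes a positive fraction of records lying exactly on the clipping threshold.

\section{Main results: the limiting privacy curve}\label{sec.main}

Let $H$ be the space of centered functions in $L^2(\nu)$. Let $H_k$ and $H_O$ be its closed subspaces of $\F_k$-measurable and $O$-measurable functions. Two objects describe the training run at the scale of fluctuations.

The first is the direct effect of the protected record:
$$c_k=\frac{g(\theta_k,M_k(z_*),z_*)}{\sigma R},\qquad h_k=\xi_k\cdot c_k,\qquad h_t=\sum_{k<K}t_kh_k.$$
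The $h_k$ are orthogonal, and clipping gives $\|h_k\|\le1/\sigma$.

The second is the effect of one unit $\omega'$ on the gradient of another unit $\omega$:
\begin{align*}
\iota_k(\theta,z)&=\big(I-\E_\nu[\partial_mS(\theta_k,M_k(z),z)]\big)^{-1}\big(S(\theta,M_k(z),z)-M_k(z)\big),\\
D_k(\omega,\omega')&=\frac1\tau\int\partial_mg(\theta_k(\omega),M_k(z),z)\;\iota_k(\theta_k(\omega'),z)\;\pi_k(\di z).
\end{align*}
The inverse exists because $\partial_mS$ is strictly triangular. Define a Hilbert--Schmidt operator on $H$ by
$$(\A\varphi)(\omega')=\sum_{k<K}\int\varphi(\omega)\,\xi_k(\omega)\cdot D_k(\omega,\omega')\,\nu(\di\omega).$$
Since $\xi_k$ is centered and independent of $\F_k$, we have $\A H_0=\{0\}$ and $\A H_{k+1}\subset H_k$. Hence $I-\A$ is invertible, with inverse $U=I+\A+\dots+\A^K$.

\begin{definition}
Let $\Pi$ be the orthogonal projection onto the closed subspace $UH_O$. The \emph{privacy matrix} is $\Gamma_{kl}=\langle\Pi h_k,\Pi h_l\rangle$. Equivalently,
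\begin{equation}\label{eq.var}
t^{\mathsf T}\Gamma t=\sup_{\varphi\in H_O,\ \|U\varphi\|\le1}\langle h_t,U\varphi\rangle^2 .
\end{equation}
\end{definition}

Let $\nu^N$ be the mean-field law built from $\pi^N$ in place of $\pi$. The fluctuation field is
$$\G^N(\varphi)=\frac1{\sqrt N}\sum_{i=1}^N\big(\varphi(\omega^i)-\E_{\nu^N}\varphi\big).$$

\begin{theorem}\label{th.main}
Assume {\rm\textbf A}. Let $p,p'$ be finitely supported laws on $\R^K$.
\begin{enumerate}
\item For $t\in\R^K$ and bounded $\varphi\in H$, under \eqref{eq.algo}, $\G^N(\varphi)$ converges in law to $\Nn(\langle h_t,U\varphi\rangle,\|U\varphi\|^2)$.
\item For every $u>0$,
$$\lim_{N\to\infty}\mathsf H_u(P_p^N\|P_{p'}^N)=\mathsf H_u(\Nn_p^\Gamma\|\Nn_{p'}^\Gamma).$$
In particular $\delta^N(\varepsilon)\to\delta_\Gamma(\varepsilon)$. The R\'enyi divergences of every order $\alpha>1$ converge as well.
\item For all $u,\epsilon>0$, there are bounded $\varphi_0,\dots,\varphi_{K-1}\in H_O$ such that a test based on $(\G^N(\varphi_k))_{k<K}$ asymptotically attains this limit to within $\epsilon$.
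\end{enumerate}
\end{theorem}

By item 1, the right-hand side of \eqref{eq.var} is the best squared signal-to-noise ratio of an average over the released units. Item 2 says that no other attack does better. The optimal functions are $\varphi_k^\star=(I-\A)\Pi h_k$, and those of item 3 are bounded approximations of them. If the whole transcript is released, then $\Pi=I$ and $\Gamma=\mathrm{diag}(\|h_k\|^2)$, which is composition.

We next compare the last iterate with composition, in the worst case over data. Call the network \emph{nonlinear} if the following holds for all $(m,z)$: whenever $\gamma(\cdot,m,z)$ is Lebesgue-a.e.\ constant on $\theta_0+E$ for $\mu_0$-a.e.\ $\theta_0$, these constants are zero. Both examples are nonlinear when all weights are trained and $s(0)=0$. Indeed, $\gamma$ is then continuous and zero at $\theta=0$, or, for ReLU, homogeneous of degree one.

\begin{theorem}\label{th.amp}
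Assume {\rm\textbf{A1}}, {\rm\textbf{A2}} and smooth clipping. For $\Lambda>0$, let $\mathcal K$ be the compact set of all $(\pi,z_*)$ with $\max_k\pi_k(\mathsf Z)\le\Lambda$.
\begin{enumerate}
\item The matrix $\Gamma$ is continuous on $\mathcal K$, and for each $\varepsilon$, $\delta^N(\varepsilon)\to\delta_\Gamma(\varepsilon)$ uniformly on $\mathcal K$.
\item Suppose that the network is nonlinear, $K\ge2$, and $O$ is $\theta_K$ or $(\theta_0,\theta_K)$. Suppose that $\theta_{k+1}-\theta_k+\eta_kv_k$ is an $\F_k$-measurable vector of $E$ for some $\eta_k>0$, as for SGD with momentum or weight decay. Then there is $\sigma'>\sigma$ such that $\Gamma\preceq\sigma'^{-2}I$ on $\mathcal K$. Consequently, for all $p$ and $\varepsilon$,
$$\lim_{N\to\infty}\ \sup_{\mathcal K}\delta^N(\varepsilon)\le\delta_{\sigma'^{-2}I}(\varepsilon).$$
\end{enumerate}
\end{theorem}

For Poisson sampling with $b/q$ other records, $\Lambda=1/q$ covers every dataset and every outcome of the sampling. Item 2 is therefore an asymptotic differential privacy guarantee for the usual algorithm. It shows that the construction of \cite{Ann}, which makes composition tight, cannot be realized by choosing the data of such a network. The constant $\sigma'$ comes from compactness and is not explicit.

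The proof of Theorem~\ref{th.main} has three steps. We first compare the transcripts with $N$ independent copies of the mean-field transcript, and show that the likelihood ratio is asymptotically a function of $\G^N$. This uses no derivative of the gradient in $\theta$, which is why ReLU is allowed. We then show, for independent copies, that the unreleased part of $\G^N$ is asymptotically independent of every function of the release. Together, these facts reduce any attack to a test in a Gaussian model, which we solve.

\section{An explicit example: ReLU networks}\label{sec.relu}

Let $f(x)=\frac1N\sum_ia^i\max(w^i\cdot x,0)$. The $a^i$ are frozen uniform signs, independent of the $w_0^i\sim\Nn(0,\sigma_0^2I)$, with $\sigma_0>0$. We train the $w^i$ by plain DP-SGD with step $\eta$, on the logistic loss, with hard clipping and $R^2\le1/8$. The final network $(a^i,w_K^i)_{i\le N}$ is released.

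The protected input $x_*$ is a unit vector orthogonal to all the other inputs, which are otherwise arbitrary. This idealizes the canary of \cite{JUO}, which is placed in the direction of least variance of the data. Set
$$k_0=\Big(\frac{\beta\sigma_0}{\eta\sigma R}\Big)^2,\qquad r_k=\sqrt{\frac{k_0+k}{k_0+K}},\qquad F(r)=\frac12+\frac1\pi\Big(\arcsin r+\frac r{\sqrt{1-r^2}}\Big).$$
The number $k_0$ is the initial variance, measured in steps of noise.

\begin{theorem}\label{th.relu}
Whether the other batches are public or secret, item 2 of Theorem~\ref{th.main} holds with
$$\Gamma_{kl}=\frac{F(r_kr_l)}{\sigma^2(k_0+K)},\qquad 0\le k,l<K.$$
Moreover, for fixed $k_0$ and $K\to\infty$:
\begin{enumerate}
\item (Full batches.) $\displaystyle \mathbf 1^{\mathsf T}\Gamma\mathbf 1\sim\frac{1+\log2}2\cdot\frac K{\sigma^2}$.
\item (Last batch.) $\displaystyle \Gamma_{K-1,K-1}\sim\frac1{\pi\sigma^2\sqrt{2K}}$.
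\item (Poisson sampling.) If $q=1/K$ and $\sigma=K^{-3/8}$, then for large $K$,
$$\delta_\Gamma(K^{1/5})\ge\frac1{3K},\qquad\text{whereas}\qquad\delta_{\Gamma_{\rm lin}}(K^{-1/32})\le e^{-K^{1/16}/3}.$$
\end{enumerate}
\end{theorem}

The singularity of $F$ at $r=1$ comes from the kink of the activation. The record moves only the neurons with $w\cdot x_*>0$. This leaves a thin gap or overlap at the hyperplane, which the noise erases slowly. Item 2 holds for every $\sigma$. Item 3 uses a small $\sigma$, and shows that at $\delta=K^{-2}$ the linear heuristic can report $\varepsilon\to0$ while the true $\varepsilon$ tends to infinity.

The clipping norm enters $\Gamma$ only through $k_0$. For fixed $\sigma_0$ we have $\Gamma\to0$ as $R\to0$, while the dependence on $R$ disappears as $\sigma_0\to0$. This agrees with the audits of \cite[Table 2]{JUO}, where a smaller clipping norm reduces leakage except under a fixed initialization.

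\section{Conclusion}

For wide mean-field networks, the privacy of the model released by DP-SGD is that of a Gaussian model of dimension at most $K$, and averages over the neurons are optimal attacks. The gap between audits and accounting can have two sources. Composition is strictly loose, while simple models of the last iterate can miss leakage that is really there.

Several questions remain. We have no finite-width error bound, and we do not let $K$ or $d$ grow with $N$. Networks with $N\times N$ hidden matrices are not of the form \eqref{eq.m}. Finally, outside Theorem~\ref{th.relu}, our curve is only an upper bound when the batches of the other records are secret.

\newpage
\appendix

\section{The limiting privacy curve: proof of Theorem~\ref{th.main}}

We assume \textbf A throughout. The objects $M_k^N,\bar g_k^N,\xi_k^N,\iota_k^N,D_k^N$ are defined as above with $(\pi^N,\nu^N)$ in place of $(\pi,\nu)$. Unless stated otherwise, the transcripts are distributed according to
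$$Q^N=(\nu^N)^{\otimes N}.$$
We use $\nu^N$ rather than $\nu$ because \textbf{A3} provides no rate.

We use twice the following approximation principle \cite[Theorem 3.2]{Bil}. Suppose that $X_{N,j}\to X_j$ in law as $N\to\infty$, that $X_j\to X$ in law, and that $\lim_j\limsup_N\E|X_{N,j}-X_N|=0$. Then $X_N\to X$ in law.

\subsection{Stability of the mean-field law}

\begin{lemma}\label{le.stab}
The laws $\nu^N$ converge to $\nu$ in total variation, and each of their moments is bounded in $N$. Each $M_k$ is continuous, and $M_k^N\to M_k$ uniformly. Moreover $\bar g_k^N(\theta_k)\to\bar g_k(\theta_k)$ $\nu$-a.s.\ and $D_k^N\to D_k$ $\nu\otimes\nu$-a.s., and these functions are bounded by a polynomial independent of $N$.
\end{lemma}

\begin{proof}
Suppose that the first assertion holds for the restrictions to $\F_k$. This is true for $k=0$. By the Cauchy--Schwarz inequality, $\int|\varphi|\,\di|\nu^N-\nu|\to0$ on $\F_k$ for every $\F_k$-measurable $\varphi$ of polynomial growth.

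We go through the coordinates in \eqref{eq.m} in order. By \textbf{A1}, we get $M_k^N\to M_k$ uniformly. By \textbf{A2} and dominated convergence, $M_k$ is continuous. In the same way, the matrix inverted in $\iota_k^N$ converges uniformly to a continuous limit. So does its inverse, which is a polynomial in its entries. The masses $\pi_k^N(\mathsf Z)$ are bounded, so the polynomial bounds follow.

By Fubini's theorem, \textbf{A2} and \textbf{A4}, for $\nu\otimes\nu$-a.e.\ $(\omega,\omega')$ the following holds for $\pi_k$-a.e.\ $z$: both $(\theta_k(\omega),z)$ and $(\theta_k(\omega'),z)$ lie in $\mathsf C$, and $\chi'$ is continuous at $M_{k,J}(z)$. For such a $z$ and any $z_N\to z$, the integrands of $\bar g_k^N$ and $D_k^N$ at $z_N$ converge to those of $\bar g_k$ and $D_k$ at $z$. They are also bounded uniformly in $N$ and $z$. By \textbf{A3} and the extended continuous mapping theorem, the integrals converge.

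Finally, the conditional law $\Nn(\bar g_k^N(\theta_k),\tau^2I)$ of $v_k$ converges in total variation a.s. This gives the first assertion on $\F_{k+1}$.
\end{proof}

We write $\varphi^N\rightsquigarrow\varphi$ if $\varphi^N\to\varphi$ in $\nu$-probability and $\sup_N\E_{\nu^N}|\varphi^N|^4<\infty$. By convergence in total variation and uniform integrability, this implies
\begin{equation}\label{eq.L2}
\E_{\nu^N}|\varphi^N-\psi|^2\longrightarrow\E_\nu|\varphi-\psi|^2\qquad\text{for every bounded }\psi.
\end{equation}
The same holds on $\Omega^2$ with product laws. By Lemma~\ref{le.stab}, $D_k^N\rightsquigarrow D_k$, and $\xi_k^N\cdot e\rightsquigarrow\xi_k\cdot e$ for every $e$ of polynomial growth.

\subsection{Linearization of the likelihood ratio}

Given the past, the noisy gradients are Gaussian with covariance $\tau^2I$, both under \eqref{eq.algo} and under $Q^N$. The law of the transcripts under \eqref{eq.algo} therefore has density $L_t^N$ with respect to $Q^N$, where
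\begin{equation}\label{eq.LR}
\log L_t^N=\sum_{k<K}\Big[\frac1{\sqrt N}\sum_i\xi_k^N(\omega^i)\cdot\Delta_k^i-\frac1{2N}\sum_i|\Delta_k^i|^2\Big]
\end{equation}
and
$$\Delta_k^i=\frac{\sqrt N}\tau\int\big[g_k^i(z)-g(\theta_k^i,M_k^N(z),z)\big]\pi_k^N(\di z)+\frac{t_k}{\sigma R}\,g_k^i(z_*^N).$$

\begin{lemma}\label{le.lin}
For each $k$, uniformly in $i$,
$$\E\Big|\Delta_k^i-\frac1{\sqrt N}\sum_{j=1}^ND_k^N(\omega^i,\omega^j)-t_kc_k(\omega^i)\Big|^2\longrightarrow0.$$
\end{lemma}

\begin{proof}
Write $\mathcal O(a_N)$ for a variable whose $L^r$ norm is at most $C_ra_N$ for every $r<\infty$, uniformly in $z$. Set $M=M_k^N(z)$ and $\hat M=m(\mu_k^N,z)$. Then
$$\hat M-M=\frac1N\sum_j\big(S(\theta_k^j,M,z)-M\big)+\frac1N\sum_j\big(S(\theta_k^j,\hat M,z)-S(\theta_k^j,M,z)\big).$$
The first term is an average of i.i.d.\ centered variables. It is $\mathcal O(N^{-1/2})$ by the Marcinkiewicz--Zygmund inequality. Each coordinate of the second term involves only earlier coordinates of $\hat M-M$. By induction, \textbf{A1} and H\"older's inequality, $\hat M-M=\mathcal O(N^{-1/2})$.

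Now apply Taylor's formula to the second term, and replace the empirical mean of $\partial_mS$ by its expectation. Both errors are $\mathcal O(N^{-1})$, so
\begin{equation}\label{eq.infl}
\hat M-M=\frac1N\sum_j\iota_k^N(\theta_k^j,z)+\mathcal O(N^{-1}).
\end{equation}

Consider the remainder
$$\rho(z)=g(\theta_k^i,\hat M,z)-g(\theta_k^i,M,z)-\partial_mg(\theta_k^i,M,z)(\hat M-M).$$
For smooth clipping, $\rho(z)=\mathcal O(N^{-1})$. For hard clipping, $\chi$ is bounded and Lipschitz, so $\rho(z)=\mathcal O(N^{-1/2})$. To improve this, fix $\epsilon>0$ and let $\mathsf Z_\epsilon=\{z:|M_{k,J}(z)-R^2|\le\epsilon\}$. For $z\notin\mathsf Z_\epsilon$ and large $N$, we have $|M_J-R^2|\ge\epsilon/2$. Then
$$|\chi(u)-\chi(M_J)-\chi'(M_J)(u-M_J)|\le C_\epsilon(u-M_J)^2\quad\text{for all }u\ge0,$$
so $\rho(z)=\mathcal O(N^{-1})$ outside $\mathsf Z_\epsilon$. The set $\mathsf Z_\epsilon$ is closed. By Minkowski's inequality and the portmanteau theorem,
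$$\limsup_N\sqrt N\,\Big\|\int\rho\,\di\pi_k^N\Big\|_{L^2}\le C\,\pi_k(\mathsf Z_\epsilon),$$
with $C$ independent of $\epsilon$. This tends to $0$ with $\epsilon$ by \textbf{A4}. Together with \eqref{eq.infl}, this handles the integral in $\Delta_k^i$.

In $g_k^i(z_*^N)$, replacing $\hat M$ by $M$ costs $\mathcal O(N^{-1/2})$. Finally, $g(\theta_k,M_k^N(z_*^N),z_*^N)-\sigma Rc_k\rightsquigarrow0$ by \textbf{A2} and Lemma~\ref{le.stab}, and \eqref{eq.L2} concludes the proof.
\end{proof}

\subsection{The Gaussian model}

Let $\G$ be an isonormal process on $H$, that is, a centered Gaussian process with covariance $\langle\cdot,\cdot\rangle$. We set $\G(1)=0$. The map $e\otimes\psi\mapsto e\,\G(\psi)$ extends to a contraction from square-integrable kernels to square-integrable random elements of $L^2(\nu;E)$. We can thus define
$$Y_k(\omega)=\G(D_k(\omega,\cdot))+t_kc_k(\omega),\qquad y_k=\xi_k\cdot Y_k.$$
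The map $e\mapsto\xi_k\cdot e$ is an isometry from $L^2(\F_k;E)$ into $H_{k+1}\ominus H_k$. So $y_k$ is a random element of $H_{k+1}\ominus H_k$, measurable with respect to the $\sigma$-algebra $\mathcal G_k$ generated by $\G|_{H_k}$.

The restriction of $\G$ to $H_{k+1}\ominus H_k$ is independent of $\mathcal G_k$. We define $\G(y_k)$ by expanding $y_k$ in an orthonormal basis of this space. Given $\mathcal G_k$, its law is $\Nn(0,\|y_k\|^2)$. Set
$$L_t=\exp\sum_{k<K}\Big(\G(y_k)-\frac12\|y_k\|^2\Big).$$

\begin{lemma}\label{le.gauss}
We have $\E L_t=1$. Under the law with density $L_t$, the process $\G$ is Gaussian with mean $\langle h_t,U\varphi\rangle$ and covariance $\langle U\varphi,U\psi\rangle$. If $\bar T\in[0,1]$ is a function of $\G|_{H_O}$, there is a Borel $T':\R^K\to[0,1]$ such that
$$\E[\bar TL_t]=\E_{\Nn(\Gamma t,\Gamma)}T'\qquad\text{for all }t.$$
\end{lemma}

\begin{proof}
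For $\varphi\in H_{k+1}\ominus H_k$, a Gaussian computation gives
$$\E\Big[e^{\G(y_k)-\|y_k\|^2/2}\,e^{\mathrm i(\G(\varphi)-\langle y_k,\varphi\rangle)}\,\Big|\,\mathcal G_k\Big]=e^{-\|\varphi\|^2/2}.$$
Decompose a general $\varphi\in H$ along $H_0$ and the spaces $H_{k+1}\ominus H_k$, and condition successively for $k=K-1,\dots,0$. This shows that $\E L_t=1$ and that, under the new law,
$$W(\varphi)=\G(\varphi)-\sum_k\langle y_k,\varphi\rangle=\G(\varphi-\A\varphi)-\langle h_t,\varphi\rangle$$
is isonormal. The second equality is clear for kernels of finite rank and extends by continuity. Hence $\G(\varphi)=W(U\varphi)+\langle h_t,U\varphi\rangle$.

Let $V=(\G(\varphi_k^\star))_{k<K}$, where $\varphi_k^\star=U^{-1}\Pi h_k\in H_O$. Under the new law, $V\sim\Nn(\Gamma t,\Gamma)$. Let $V'$ collect the variables $\G(U^{-1}\psi)$, where $\psi$ runs through an orthonormal basis of the orthogonal complement of $\{\Pi h_k\}_{k<K}$ in $UH_O$. Then $(V,V')$ determines $\G|_{H_O}$. For such $\psi$ we have $\langle h_t,\psi\rangle=\langle\Pi h_t,\psi\rangle=0$. So, for every $t$, $V'$ is a standard Gaussian sequence independent of $V$. We obtain $T'$ by integrating $\bar T$ over $V'$.
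\end{proof}

\subsection{Limit points of attacks}

\begin{lemma}\label{le.lim}
Let $T_N\in[0,1]$ be any functions of the release. Every subsequence has a further subsequence for which there are a variable $T$ and an isonormal process $\G$ with the following properties.
\begin{enumerate}
\item For finitely many sequences $\varphi_j^N\rightsquigarrow\varphi_j$ and any $t$, the vector $(T_N,(\G^N(\varphi_j^N))_j,L_t^N)$ converges in law to $(T,(\G(\varphi_j))_j,L_t)$.
\item $\E[T\mid\G]$ is a function of $\G|_{H_O}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: the field.} Let $\mathcal C$ be a countable family of bounded functions that is dense in $L^2(\nu)$. By tightness, we extract a subsequence along which $(T_N,(\G^N(\psi))_{\psi\in\mathcal C})$ converges in law. By Lindeberg's theorem and Lemma~\ref{le.stab}, the limit $(\G(\psi))_{\psi\in\mathcal C}$ is centered Gaussian with covariance $\mathrm{Cov}_\nu$. It extends to an isonormal process. If $\varphi^N\rightsquigarrow\varphi$ and $\psi\in\mathcal C$, then \eqref{eq.L2} gives
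$$\limsup_N\E|\G^N(\varphi^N)-\G^N(\psi)|^2\le\|\varphi-\psi\|^2.$$
The approximation principle now yields item 1 without its last coordinate.

\textbf{Step 2: the likelihood ratio.} Fix $\epsilon\in(0,1)$. Choose finite sums $\tilde D_k=\sum_ae_{k,a}\otimes\psi_{k,a}$, with bounded $\F_k$-measurable factors, such that $\|D_k-\tilde D_k\|_{L^2(\nu\otimes\nu)}\le\epsilon$. Set
$$\tilde\Delta_k^i=\sum_ae_{k,a}(\omega^i)\,\G^N(\psi_{k,a})+t_kc_k(\omega^i),\qquad\kappa^N=D_k^N-\tilde D_k.$$
The kernel $D_k^N$ is $\nu^N$-centered in its second variable. So, up to the error in Lemma~\ref{le.lin}, $\Delta_k^i-\tilde\Delta_k^i$ equals
$$\frac1{\sqrt N}\sum_j\Big(\kappa^N(\omega^i,\omega^j)-\int\kappa^N(\omega^i,\cdot)\,\di\nu^N\Big).$$
The term $j=i$ has second moment $O(1/N)$. Given $\omega^i$, the other terms are independent and centered. By \eqref{eq.L2}, $\limsup_N\E|\Delta_k^i-\tilde\Delta_k^i|^2\le\epsilon^2$. The same computation with $\tilde D_k=0$ shows that $\E|\Delta_k^i|^2$ is bounded.

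Define $\tilde L_t^N$ by \eqref{eq.LR} with $\tilde\Delta$ in place of $\Delta$. The vectors $(\xi_k^N(\omega^i))_i$ are i.i.d.\ standard Gaussian and independent of $(\Delta_k^j,\tilde\Delta_k^j)_j$. We use this for the linear terms of \eqref{eq.LR}, and the Cauchy--Schwarz inequality for the quadratic ones, to get
$$\limsup_N\E|\log L_t^N-\log\tilde L_t^N|\le C\epsilon,$$
with $C$ independent of $\epsilon$.

The $k$-th linear term of $\log\tilde L_t^N$ is
$$\sum_a\G^N(\psi_{k,a})\,\G^N(\xi_k^N\cdot e_{k,a})+t_k\G^N(\xi_k^N\cdot c_k).$$
The $k$-th quadratic term is a polynomial in the $\G^N(\psi_{k,a})$. Its coefficients are empirical means, which converge in probability. By Step 1, $\log\tilde L_t^N$ converges jointly with the other coordinates to
$$\sum_k\Big(\G(\xi_k\cdot\tilde Y_k)-\frac12\|\tilde Y_k\|^2\Big),\qquad\tilde Y_k=\sum_ae_{k,a}\G(\psi_{k,a})+t_kc_k.$$
Since $\E\|\tilde Y_k-Y_k\|^2\le\epsilon^2$, this expression tends to $\log L_t$ in $L^1$ as $\epsilon\to0$. The approximation principle gives item 1.

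\textbf{Step 3: the hidden part of the field.} Let $\psi$ be bounded. Let $\mathsf P^N\psi$ and $\mathsf P\psi$ be its conditional expectations given $O$ under $\nu^N$ and $\nu$. For every $O$-measurable $\varphi$ with $|\varphi|\le1$,
$$\E_{\nu^N}\big[\varphi\,(\mathsf P^N\psi-\mathsf P\psi)\big]=\int\varphi\,(\psi-\mathsf P\psi)\,\di(\nu^N-\nu).$$
The right-hand side tends to $0$ uniformly in $\varphi$. Hence $\mathsf P^N\psi-\mathsf P\psi\to0$ in $L^1(\nu^N)$, and also in $L^2(\nu^N)$ by boundedness. In particular $\G^N(\mathsf P^N\psi-\mathsf P\psi)\to0$ in $L^2$.

Under $Q^N$ and given the release, the variables $(\psi-\mathsf P^N\psi)(\omega^i)$ are independent, centered and uniformly bounded. Let $s_i^2$ be their conditional variances. Expanding the characteristic functions gives
$$\E\Big[e^{\mathrm i\G^N(\psi-\mathsf P^N\psi)}\,\Big|\,(O(\omega^i))_i\Big]=\exp\Big(-\frac1{2N}\sum_is_i^2+O(N^{-1/2})\Big).$$
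The $s_i^2$ are i.i.d.\ and bounded, and their mean tends to $\|\psi-\mathsf P\psi\|^2$. The right-hand side therefore converges in $L^1$ to the constant $e^{-\|\psi-\mathsf P\psi\|^2/2}$.

Now let $\lambda\in\R$ and let $\varphi\in H_O$ be bounded. Both $T_N$ and $\G^N(\varphi)$ are functions of the release. Passing to the limit, we obtain
$$\E\,e^{\mathrm i(\lambda T+\G(\varphi)+\G(\psi-\mathsf P\psi))}=\E\,e^{\mathrm i(\lambda T+\G(\varphi))}\;e^{-\|\psi-\mathsf P\psi\|^2/2}.$$
By linearity and density, the pair $(T,\G|_{H_O})$ is independent of $\G|_{H\ominus H_O}$. This implies item 2.
\end{proof}

\subsection{End of the proof}

\begin{proof}[Proof of Theorem~\ref{th.main}]
The variables $L_t^N$ are nonnegative and converge in law to $L_t$, and $\E L_t^N=\E L_t=1$. They are therefore uniformly integrable. Along the subsequence of Lemma~\ref{le.lim}, for bounded continuous $\Phi$,
\begin{equation}\label{eq.third}
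\E\big[\Phi\big(T_N,(\G^N(\varphi_j))_j\big)L_t^N\big]\longrightarrow\E\big[\Phi\big(T,(\G(\varphi_j))_j\big)L_t\big].
\end{equation}
Take $T_N=0$. By Lemma~\ref{le.gauss}, the limit does not depend on the subsequence. This proves item 1, jointly for finitely many bounded functions.

\textbf{Upper bound.} Choose tests $T_N$ that attain $\mathsf H_u(P_p^N\|P_{p'}^N)$, and a subsequence along which this quantity tends to its limit superior. Apply Lemma~\ref{le.lim}. By \eqref{eq.third}, $\E_{P_t^N}T_N\to\E[\E[T\mid\G]L_t]$ for all $t$. By Lemmas~\ref{le.lim} and~\ref{le.gauss}, this limit is $\E_{\Nn(\Gamma t,\Gamma)}T'$ for a single test $T'$. Summing over $t$ gives
$$\limsup_N\mathsf H_u(P_p^N\|P_{p'}^N)\le\mathsf H_u(\Nn_p^\Gamma\|\Nn_{p'}^\Gamma).$$

\textbf{Lower bound.} Choose a continuous $T':\R^K\to[0,1]$ that attains the right-hand side to within $\epsilon/2$. For bounded $\varphi_k\in H_O$, item 1 shows that $(\G^N(\varphi_k))_k$ has a Gaussian limit under $P_t^N$. As $\varphi_k\to\varphi_k^\star$ in $H$, this limit converges weakly to $\Nn(\Gamma t,\Gamma)$. For $\varphi_k$ close enough to $\varphi_k^\star$, the test $T'((\G^N(\varphi_k))_k)$ is therefore asymptotically within $\epsilon$ of the upper bound. This proves item 3 and the convergence of $\mathsf H_u$.

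\textbf{R\'enyi divergences.} For $\alpha>1$ and $P\ll P'$,
$$\E_{P'}\Big[\Big(\frac{\di P}{\di P'}\Big)^\alpha\Big]=\alpha(\alpha-1)\int_0^\infty u^{\alpha-2}\,\mathsf H_u(P\|P')\,\di u.$$
Between $t$ and $t'$, step $k$ of \eqref{eq.algo} is a Gaussian mechanism with parameter at most $|t_k-t_k'|/\sigma$. Under adaptive composition, the squares of these parameters add \cite[Corollary 3.3]{DRS}. By post-processing and joint convexity,
$$\mathsf H_u(P_p^N\|P_{p'}^N)\le\mathsf H_u\big(\Nn(a,1)\|\Nn(0,1)\big),$$
where $a$ is the maximum of $|t-t'|/\sigma$ over the two supports. Dominated convergence completes the proof.
\end{proof}

\section{Consequences: proofs of Theorems~\ref{th.amp} and~\ref{th.relu}}

\subsection{Uniformity and strict amplification}

\begin{proof}[Proof of Theorem~\ref{th.amp}]
\textbf{Step 1.} With smooth clipping, \textbf{A4} is empty, so Theorem~\ref{th.main} applies along every convergent sequence of $\mathcal K$.

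Let $f_N,f$ be functions on a compact metric space such that $f_N(x_N)\to f(x)$ whenever $x_N\to x$. Then $f$ is continuous. Indeed, if $x_j\to x$, choose increasing $N_j$ with $|f_{N_j}(x_j)-f(x_j)|\le1/j$, and note that $f_{N_j}(x_j)\to f(x)$. By compactness, $f_N\to f$ uniformly.

Applied to $\delta^N(\varepsilon)$, this gives the uniform convergence. Applied to $\mathsf H_1(P_t^N\|P_0^N)$, whose limit is a continuous and strictly increasing function of $t^{\mathsf T}\Gamma t$, it gives the continuity of $\Gamma$.

\textbf{Step 2.} Fix a point of $\mathcal K$. We have
$$t^{\mathsf T}\Gamma t=\|\Pi h_t\|^2\le\|h_t\|^2\le|t|^2/\sigma^2.$$
Suppose that equality holds throughout for some $t\ne0$. Then $h_t\neq0$ and $h_t\in UH_O$. So $\varphi=h_t-\A h_t$ is a.s.\ equal to $\Phi(\theta_0,\theta_K)$ for some Borel function $\Phi$.

Since $\A h_t\in H_{K-1}$, the difference $\varphi-t_{K-1}c_{K-1}\cdot\xi_{K-1}$ is $\F_{K-1}$-measurable. So is $\theta_K+\eta_{K-1}\tau\xi_{K-1}$. Given $\F_{K-1}$, the law of $\theta_K$ is equivalent to Lebesgue measure on $\theta_0+E$. Hence, almost surely, $\Phi(\theta_0,\cdot)$ coincides a.e.\ on $\theta_0+E$ with an affine function of slope
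$$-\frac{t_{K-1}\,c_{K-1}}{\eta_{K-1}\tau}.$$
This slope is thus determined by $\theta_0$. It is also a constant multiple of $\gamma(\theta_{K-1},M_{K-1}(z_*),z_*)$. As $K\ge2$, the law of $\theta_{K-1}$ given $\theta_0$ is equivalent to Lebesgue measure on $\theta_0+E$. Nonlinearity forces the slope to be zero.

It follows that $\varphi\in H_0$, and so $h_t=U\varphi=\varphi\in H_0$. But $h_t$ is orthogonal to $H_0$ and nonzero, a contradiction.

\textbf{Step 3.} The largest eigenvalue of $\Gamma$ is continuous on $\mathcal K$ and everywhere smaller than $\sigma^{-2}$. This gives $\sigma'$. If $X\sim\Nn(\sigma'^{-2}t,\sigma'^{-2}I)$ and $X'\sim\Nn(0,\Gamma-\sigma'^2\Gamma^2)$ are independent, then $\sigma'^2\Gamma X+X'\sim\Nn(\Gamma t,\Gamma)$. By post-processing, $\delta_\Gamma\le\delta_{\sigma'^{-2}I}$.
\end{proof}

\subsection{The ReLU example}

\begin{proof}[Proof of Theorem~\ref{th.relu}]
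\textbf{Step 1: reduction.} Write $w=ux_*+w^\perp$ with $w^\perp\perp x_*$. The clipped gradient of $z_*$ is parallel to $x_*$ and depends only on $(a^i,u^i)_i$. The other clipped gradients are orthogonal to $x_*$ and depend only on $(a^i,w^{\perp,i})_i$. Given the signs, the orthogonal components and the other batches are therefore independent of $(u_K^i)_i$, with a law that does not depend on $t$. So all divergences are the same as for empty batches.

We apply Theorem~\ref{th.main} with $\mathsf Z=\{z_*\}$ and $\pi_k=0$. Then $\A=0$, and $\Pi$ is the conditional expectation given $(a,w_K)$.

\textbf{Step 2: the matrix.} Write $\xi_k$ for $\xi_k\cdot x_*$. Under $\nu$, we have $u_k=u_0-\eta\tau\sum_{j<k}\xi_j$, with variance $\eta^2\tau^2(k_0+k)$. By symmetry of the signs, the output at $x_*$ is $0$. Hence $|\ell'|=1/2$ and $M_{k,2}(z_*)=1/8\ge R^2$. Up to a sign that does not depend on $k$,
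$$h_k=\frac{\sqrt2}\sigma\,a\,\xi_k\,\mathbf 1_{u_k>0}.$$

Let $\bar K=k_0+K$ and $X=u_K/(\eta\tau\sqrt{\bar K})$. Then $X$ is standard Gaussian and has correlation $r_k$ with $u_k$. Let $\mathsf h_j$ be the orthonormal Hermite polynomials, and let $b_j$ be the Hermite coefficients of $\mathbf 1_{(0,\infty)}$. We have $\E[\xi_k\mathbf 1_{u_k>0}]=0$. Gaussian integration by parts in $\xi_k$, the identity $\mathsf h_{j+1}'=\sqrt{j+1}\,\mathsf h_j$ and Mehler's formula give
$$\E\big[\xi_k\mathbf 1_{u_k>0}\,\mathsf h_{j+1}(X)\big]=-\sqrt{\frac{j+1}{\bar K}}\;b_j\,r_k^j.$$
By Parseval's identity,
$$\Gamma_{kl}=\frac2{\sigma^2\bar K}\sum_{j\ge0}(j+1)\,b_j^2\,(r_kr_l)^j.$$
Sheppard's formula for Gaussian orthant probabilities reads $\sum_jb_j^2r^j=\frac14+\frac{\arcsin r}{2\pi}$. Multiplying by $2r$ and differentiating gives $F(r)$. This proves the formula for $\Gamma$.

\textbf{Step 3: items 1 and 2.} Item 2 follows from $r_{K-1}^2=1-1/\bar K$ and $F(1-1/\bar K)\sim\sqrt{\bar K/2}/\pi$.

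For item 1, $\bar K^{-2}\sum_{k,l}F(r_kr_l)$ is a lower Riemann sum, over $[k_0/\bar K,1]^2$, of the integrable function $F(\sqrt{xy})$, which is increasing in each variable. By dominated convergence, $\sigma^2\mathbf 1^{\mathsf T}\Gamma\mathbf 1/K$ tends to
$$\int_0^1\!\!\int_0^1F(\sqrt{xy})\,\di x\,\di y=-4\int_0^1F(r)\,r\log r\,\di r=4\int_0^1r\Big(\frac12+\frac{\arcsin r}\pi\Big)(1+\log r)\,\di r.$$
One more integration by parts, together with $\int_0^1\frac{r^2\log r}{\sqrt{1-r^2}}\di r=\frac\pi8(1-2\log2)$, gives
$$\int_0^1r(1+\log r)\arcsin r\,\di r=\frac\pi8\log2.$$
The limit is therefore $(1+\log2)/2$.

\textbf{Step 4: item 3.} Let $\lambda^2=\Gamma_{K-1,K-1}\sim K^{1/4}/(\pi\sqrt2)$, and let $V\sim\Nn(\Gamma t,\Gamma)$. The variable $V_{K-1}/\lambda$ has law $\Nn(0,1)$ when $t=0$. It has law $\Nn(\lambda,1)$ when $t=(0,\dots,0,1)$, which has probability $q(1-q)^{K-1}\ge1/(eK)$. The test $\{V_{K-1}/\lambda>\lambda/2\}$ gives
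$$\delta_\Gamma(\varepsilon)\ge\frac{1-e^{-\lambda^2/8}}{eK}-e^{\varepsilon-\lambda^2/8}.$$
For $\varepsilon=K^{1/5}$ and large $K$, this is at least $1/(3K)$.

The matrix $\Gamma_{\rm lin}$ corresponds to testing $\Nn(0,1)$ against $\Nn(nK^{-1/8},1)$, where $n$ is binomial with parameters $K$ and $1/K$. Since $\E e^n\le e^{e-1}\le6$, we have $\mathbf P(n>K^{1/16})\le6e^{-K^{1/16}}$. Otherwise the shift is at most $a=K^{-1/16}$. For such a shift, the privacy loss in either direction exceeds $\varepsilon\ge a^2/2$ with probability at most $e^{-(\varepsilon/a-a/2)^2/2}$. With $\varepsilon=K^{-1/32}$, joint convexity gives
$$\delta_{\Gamma_{\rm lin}}(\varepsilon)\le6e^{-K^{1/16}}+e^{-(K^{1/16}-\varepsilon)/2}\le e^{-K^{1/16}/3}$$
for large $K$.
\end{proof}

\end{document}
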